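# The exact price of adaptive weighting for linear support vector machines under label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive weighting replaces a non-convex robust classifier by a sequence of weighted support vector machines (SVMs). We determine the best worst-case accuracy of this strategy in binary linear learning, when the weights may be any functions of the label and of all earlier fitted values. Labels are flipped with probability at most $\eta<1/2$, the true margins are at least 1 with mean at most $\kappa$, and the dimension is unrestricted. For deterministic procedures at the population level, we find the exact limit of the minimax error as the number of steps grows. It always exceeds $\eta$ when $\kappa>1$, and as $\kappa\to\infty$ it tends to
$$q^*(\eta)=\frac12\left\{1-\sqrt{(1-3\eta)_+/(1+\eta)}\right\}.$$
Thus, for $\eta>1/3$ and $\kappa\ge(1-\eta)/(3\eta-1)$, no fixed number of steps is guaranteed to beat coin tossing. The lower bound needs only uniform noise. It extends to large random samples and data-driven weights, provided the penalty is bounded relative to the weights. The matching procedure uses population probabilities and combines its fits nonlinearly. With the logistic loss the gap disappears. With three or more classes and non-uniform noise of arbitrarily small level, weighting fails for every convex loss.

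**Keywords:** Hinge loss; Label noise; Minimax error; Robustness; SVM; Weighted learning

## 1. Introduction

The hinge loss is unbounded, so a few mislabeled points far from the boundary can determine a linear SVM. Truncating the loss limits their influence but leads to a non-convex problem [14]. Wu and Liu [15] proposed instead to fit an SVM, compute weights from its margins, and fit again. Fu, Zhang and Liu [8] carried this idea to the angle-based classifiers of [16]. They gave a one-step method (OWASVM) and an iterative method (IWASVM), and related the fixed points of the latter to the truncated hinge loss.

These methods leave much room for improvement. One may change the weight function, let it vary with the step and the label, use the whole history of fits, retune the penalty, and combine all fits at the end. It is natural to ask how much robustness all such changes can provide.

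The limitations of a single convex fit are well known. Long and Servedio [10] showed that convex potential minimization can be no better than guessing under uniform label noise. Diakonikolas, Gouleakis and Tzamos [5] proved a similar result for every convex surrogate under the bounded noise model of [11]. They also showed that repeated convex fits on shrinking regions reach error $\eta+\varepsilon$, where $\eta$ bounds the noise rate, and that changing the surrogate in their scheme cannot bring the error below $\{1-o(1)\}\eta$. Inverse-margin weights, similar to the one-step weights of [8], reach $\eta+\varepsilon$ with a linear classifier [3, 4, 7]. Under a margin assumption, the number of updates in these algorithms is polynomial in the ratio of the radius of the data to the margin. To our knowledge, no lower bound above $\eta$ was known that holds for an arbitrary number of adaptively weighted fits.

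In this paper, we prove such a bound for the hinge loss and show that it is exact. We bound only the mean distance from the true boundary, so that rare remote outliers are allowed. On this class, the global minimizer of the truncated hinge risk has error arbitrarily close to $\eta$. For adaptively weighted SVMs, the limit is an explicit larger number $M(\eta,\kappa)$. It is a minimax limit: the hard distribution depends on the number of steps, and its dimension grows exponentially with that number.

Two known facts underlie the lower bound. A linear SVM can have a constant solution [1, 12], and a weighted SVM reports only on which side of a threshold a class probability lies [13]. We construct subpopulations on which the solution is constant for all weights outside a narrow window. Each fit then makes one comparison in a binary search for that window. The upper bound uses label balancing, as in noise-tolerant boosting [9], and removal of regions between fits, as in [2, 5]. Its new ingredient is a pair of slightly unbalanced fits whose optimality conditions add up to exactly the constraint met by the hard examples.

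Section 2 describes the procedures and the noise model. Section 3 gives the lower bound, the matching upper bound and a finite-sample version. Section 4 treats the logistic loss and multicategory problems, and Section 5 concludes. The proofs are in the Appendix.

## 2. Adaptively weighted learning under label noise

### 2.1. Weighted procedures

For $k=2$ classes, the angle-based vertices are $\pm1$, and we code the label $Y$ accordingly. For an affine function $f(x)=\beta_0+\beta^\top x$ on $\mathbb R^p$, write $\|f\|^2=\beta_0^2+\|\beta\|^2$. The intercept is penalized, as in [8]. Given $\lambda_t>0$ and a bounded measurable weight function $w_t\ge0$, the $t$th fit $f_t$ is the unique affine minimizer of
$$
\mathrm E\big[w_t\{Y;f_1(X),\dots,f_{t-1}(X)\}\,\{1-Yf(X)\}_+\big]+\frac{\lambda_t}{2}\|f\|^2. \tag{1}
$$

An *$r$-step procedure* computes $f_1,\dots,f_r$ by (1). It chooses $(w_t,\lambda_t)$ by any deterministic rule from $p$, the coefficients of the earlier fits, and the joint law of $(Y,f_1(X),\dots,f_{t-1}(X))$. After the last fit, it uses the same kind of information to choose a classifier that is a function of $(f_1(x),\dots,f_r(x))$. Its error is the probability that this classifier differs from $Y$.

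The population OWASVM is a two-step procedure with $w_1=1$ and $w_2(y;u)=1/(1+|u|)$. The first $r$ fits of the IWASVM form an $r$-step procedure with $w_t=\mathbf 1(s\le yu_{t-1}\le1)$ for $t\ge2$, where $s\le 0$ is the truncation location. For $k=2$, the two loss families of [8] differ only by a rescaling of $f$ and $\lambda$.

### 2.2. The noise model

Throughout, $0<\eta<1/2$ and $\kappa>1$. Let $\mathcal P(\eta,\kappa)$ contain all distributions, in any dimension, for which $\mathrm E\|X\|<\infty$ and some affine $f^*$ with $\|f^*\|\le1$ satisfies
$$
|f^*(X)|\ge1\ \text{a.s.},\qquad \mathrm E|f^*(X)|\le\kappa,\qquad \Pr\{Yf^*(X)<0\mid X\}\le\eta . \tag{2}
$$
We call the noise *uniform* if the last probability equals $\eta$ almost surely.

The benchmark on this class is $\eta$. Indeed, the truncated hinge loss $\min\{1,(1-u)_+\}$ dominates the 0–1 loss, and its risk at $f^*$ is at most $\eta$. The global minimizer of its penalized risk therefore has error at most $\eta+\lambda/2$.

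## 3. Limits of weighted SVM learning

For a probability $q$, define
$$
D(q)=(1+\eta)q(1-q)-\eta,\qquad d(q)=\frac{2(q-\eta)(1-\eta-q)}{1-2\eta}.
$$
On $[\eta,1/2]$, let $h(q)=-d(q)/D(q)$ if $D(q)<0$, and $h(q)=\infty$ otherwise. Since $D(\eta)=-\eta^3$, we have $h(\eta)=0$. Where $h$ is finite, it is continuous and strictly increasing. Set
$$
M(\eta,\kappa)=\sup\{\mathrm E\,Q:\ \eta\le Q\le1/2,\ \ \mathrm E\,h(Q)\le\kappa-1\}, \tag{3}
$$
where the supremum is over random variables $Q$. Clearly $M(\eta,\kappa)>\eta$.

### 3.1. A lower bound for all weights

**Theorem 1.** *For every $r\ge1$, every $\varepsilon>0$ and every $r$-step procedure, there is a distribution in $\mathcal P(\eta,\kappa)$ on which its error is at least $M(\eta,\kappa)-\varepsilon$. The distribution can be chosen to have uniform noise and finite support on a sphere centered at the origin.*

The weights and penalties in Theorem 1 may be of any size. The statement about the sphere shows that the harmful points cannot be recognized by their norms.

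Formula (3) has a direct interpretation. Consider a subpopulation in which a fraction $q$ of the labels are negative. Any mean margin above $1+h(q)$ suffices to make every weighted SVM constant on it, unless the two labels carry almost exactly equal total weight. The budget $\kappa$ is shared among such subpopulations.

### 3.2. Attaining the bound

**Theorem 2.** *Let $\varepsilon>0$.*

*(a) For some finite $r$, there is an $r$-step procedure with error at most $M(\eta,\kappa)+\varepsilon$ throughout $\mathcal P(\eta,\kappa)$.*

*(b) There is a procedure with at most $C(\eta,\varepsilon)\log(2\kappa)$ steps and error at most $q^*(\eta)+\varepsilon$ throughout $\mathcal P(\eta,\kappa)$.*

These procedures use population conditional probabilities and return a nonlinear function of the fits. We bound their number of steps only. Theorems 1 and 2 together give the following.

**Corollary 1.** *The minimax error of $r$-step procedures over $\mathcal P(\eta,\kappa)$ decreases to $M=M(\eta,\kappa)$ as $r\to\infty$. The limit is the same if only uniform noise is allowed. Moreover:*

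*(a) If $\eta\le1/3$, then $M$ is the root in $(\eta,1/2)$ of*
$$
M(1-M)=\eta\,\frac{2(1-\eta)+(\kappa-1)(1-2\eta)}{2+(\kappa-1)(1-2\eta)(1+\eta)}.
$$

*(b) If $\eta>1/3$ and $\kappa\ge(1-\eta)/(3\eta-1)$, then $M=1/2$.*

*(c) For every $\eta$, $M(\eta,\kappa)\to q^*(\eta)$ as $\kappa\to\infty$.*

For small noise the price is mild, since $q^*(\eta)=\eta+\eta^3+O(\eta^4)$. It rises steeply near the critical level $1/3$:

| $\eta$ | 0.10 | 0.20 | 0.25 | 0.30 | $\ge1/3$ |
|---|---|---|---|---|---|
| $q^*(\eta)$ | 0.101 | 0.211 | 0.276 | 0.361 | 0.500 |

At $\eta=0.4$, a mean margin of $\kappa=3$ already gives $M=1/2$.

### 3.3. Finite training samples

The obstruction survives sampling. Replace the expectation in (1) by the average over $n$ independent observations, and suppose that, for some constant $C$,
$$
w_t(1;u)+w_t(-1;u)\in\{0\}\cup[\lambda_t/C,\infty)\quad\text{for all } u\in[-1,1]^{t-1}. \tag{4}
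$$
The OWASVM and IWASVM satisfy (4) whenever $\lambda$ is tuned over a bounded range.

**Theorem 3.** *For every $r$, $\varepsilon>0$ and $C>0$, there is a finitely supported $P\in\mathcal P(\eta,\kappa)$ with uniform noise such that, almost surely, the following holds for all large $n$. For all choices of $(w_t,\lambda_t)_{t\le r}$ satisfying (4), every classifier that is a function of the $r$ fitted values has error at least $M(\eta,\kappa)-\varepsilon$ under $P$.*

Here one distribution defeats all choices at once. The weight functions and penalties may therefore be randomized, or selected with full knowledge of the sample and of $P$.

## 4. Other losses and more classes

### 4.1. The logistic loss

The gap between $M$ and $\eta$ is a property of the hinge loss. For comparison, the method of Theorem 2 gives the following result.

**Theorem 4.** *Replace $(1-u)_+$ in (1) by $\log(1+e^{-u})$. For every $\varepsilon>0$, some procedure with at most $C(\eta,\varepsilon)\log(2\kappa)$ steps has error at most $\eta+\varepsilon$ throughout $\mathcal P(\eta,\kappa)$.*

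### 4.2. Multicategory classification

For $k\ge3$, a change of loss does not help. Let $W_1,\dots,W_k$ be the simplex vertices of [8, 16]. Let the affine map $f_t:\mathbb R^p\to\mathbb R^{k-1}$ minimize
$$
\mathrm E\,\ell_t\{Y;f_1(X),\dots,f_{t-1}(X);f(X)\}+\frac{\lambda_t}{2}\|f\|^2. \tag{5}
$$
Here $\lambda_t>0$, the norm is the Frobenius norm of the coefficients, and $\ell_t$ is any finite loss that is convex in its last argument. This covers both weighted angle-based families of [8].

**Theorem 5.** *For every $k\ge3$ and $\eta\in(0,1/2)$, there is a finitely supported distribution with the following properties. The Bayes rule is a linear angle-based classifier with positive margin, and given $X$ the label differs from it with probability at most $\eta$. Yet all fits in every sequence (5) are constant. Every classifier based on their values has error at least $1-1/(k-1)$.*

The example is elementary: it uses non-uniform noise to make all class means coincide. A contrast between two and three classes is also known for statistical query algorithms [6], where it concerns running time.

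## 5. Conclusion

In binary linear learning on $\mathcal P(\eta,\kappa)$, the worst-case price of replacing the truncated hinge loss by a bounded number of weighted SVMs is exactly $M(\eta,\kappa)-\eta$. This does not conflict with the Fisher consistency and fixed-point results of [8], which concern unrestricted decision functions and local solutions.

Our lower bounds do not cover weights that use the covariates directly or the dual multipliers of earlier fits. We also have not determined the minimax error in a fixed dimension, or under a bound on $\|X\|$.

## Appendix A. Two lemmas on constant solutions

Let $K\ge3$, and let $(Z,Y)$ take values in $\{\pm1,\pm K\}\times\{\pm1\}$. Put $q=\Pr(Y=-1)$ and define the balancing weights
$$v(1)=q,\qquad v(-1)=1-q,$$
so that $\mathrm E\{v(Y)Y\}=0$. Let $c$ be the smallest of the four probabilities $\Pr(Z=z,Y=y)$ with $z,y\in\{\pm1\}$. For $\zeta>0$, call the law *$\zeta$-rigid* if $\Pr(|Z|=K)<\zeta c$ and, for both $\sigma=\pm1$,
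$$
\mathrm E\{v(Y)YZ\}>0>\mathrm E\big[v(Y)YZ\,\mathbf 1\{(Z,Y)\ne(\sigma K,\sigma)\}\big]. \tag{A.1}
$$
These conditions are open in the eight probabilities.

**Lemma 1.** *Let the law be $\zeta$-rigid, and let $w(\pm1)\ge0$ have sum $\bar w>0$. Put $\tau=w(1)/\bar w$. Suppose that $|\tau-q|\ge\zeta$, and let $\sigma=\operatorname{sign}(\tau-q)$. Then $R(a,b)=\mathrm E[w(Y)\{1-Y(a+bZ)\}_+]$ satisfies, for all $a,b$,*
$$
R(a,b)\ge R(\sigma,0)+\zeta c\,\bar w\,(1-\sigma a)_++c^2w(-\sigma)(\sigma a-1)_+ .
$$

*Proof.* By scaling and the symmetry $(Z,Y)\mapsto(-Z,-Y)$, we may take $\bar w=1$ and $\sigma=1$. By (A.1), there is $\xi\in(0,1)$ such that
$$g(z,y)=v(y)\big[1-\xi\mathbf 1\{(z,y)=(K,1)\}\big]$$
satisfies $\mathrm E(gYZ)=0$. Also $\mathrm E(gY)=-m$ for some $0\le m<\zeta c$. Let
$$\phi(z,y)=\frac{\mathbf 1(y=1,|z|=1)}{2\Pr(Z=z,Y=1)},$$
understood as zero when the indicator vanishes. Then $\mathrm E(\phi Y)=1$, $\mathrm E(\phi YZ)=0$ and $0\le\phi\le1/(2c)$.

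With $\rho=(1-\tau)/(1-q)\in[0,1]$, define
$$g_s=\rho(g+m\phi)+s\phi,\qquad -2c\rho q\le s\le\zeta c.$$
On $\{Y=-1\}$ we have $g_s=1-\tau$. On $\{Y=1\}$ we have $0\le g_s\le q+\zeta\le\tau$, where nonnegativity uses $g=q$ wherever $\phi>0$. Moreover, $\mathrm E(g_sY)=s$ and $\mathrm E(g_sYZ)=0$. Hence
$$
R(a,b)\ge\mathrm E[g_s\{1-Y(a+bZ)\}]=2(1-\tau)q+s(1-a)=R(1,0)+s(1-a).
$$
Take the two extreme values of $s$, and note that $2c\rho q\ge c^2(1-\tau)$. □

**Lemma 2.** *Let $q\in(\eta,1/2]$, $h(q)<\mu<\infty$ and $\zeta>0$. Let $Z\in\{\pm1,\pm K\}$ satisfy*
$$
\Pr(Z=K)=\frac{\mu(1-q)}K,\qquad\Pr(Z=-K)=\frac{\mu q}K,\qquad\Pr(Z<0)=\frac{q-\eta}{1-2\eta}.
$$
*Let $Y$ be $\operatorname{sign}Z$, flipped independently with probability $\eta$. For all large $K$, this law is $\zeta$-rigid, with $\Pr(Y=-1)=q$ and $\mathrm E|Z|\le1+\mu$.*

*Proof.* The last two claims are immediate. As $K\to\infty$, $c$ has a positive limit and $\Pr(|Z|=K)\to0$.

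The conditional mean of $v(Y)YZ$ given $Z$ is $(q-\eta)|Z|$ for $Z>0$ and $(1-\eta-q)|Z|$ for $Z<0$. This gives the first inequality of (A.1). To this expectation, the points with $|Z|=1$ contribute at most
$$(q-\eta)\Pr(Z>0)+(1-\eta-q)\Pr(Z<0)=d(q),$$
and those with $|Z|=K$ contribute $\mu\{2q(1-q)-\eta\}$. Deleting either $(K,1)$ or $(-K,-1)$ removes $\mu(1-\eta)q(1-q)$. What remains is at most $d(q)+\mu D(q)$, which is negative because $\mu>h(q)$. □

## Appendix B. Proof of Theorem 1

Write $M=M(\eta,\kappa)$ and assume $\varepsilon<1$. We obtain error at least $M-3\varepsilon$, which suffices.

**Step 1: Cells.** There are $N\ge2^r/\varepsilon$, distinct $q_1,\dots,q_N\in(\eta,1/2)$ and numbers $\mu_i>h(q_i)$ such that
$$
\frac1N\sum_iq_i\ge M-\varepsilon,\qquad\frac1N\sum_i\mu_i\le\kappa-1. \tag{B.1}
$$
To see this, take a feasible $Q$ in (3) with $\mathrm EQ>M-\varepsilon/2$, and its quantiles at levels $0,1/N,\dots,(N-1)/N$. Their average is at least $\mathrm EQ-1/N$, and the average of $h$ over them is at most $\kappa-1$. Replacing the largest by $\eta$ makes the second bound strict. For large $N$, a small perturbation gives (B.1).

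Let $3\zeta$ be the smallest gap between the $q_i$, and choose $K$ so that Lemma 2 applies to every $(q_i,\mu_i)$. Draw a *cell* $I$ uniformly from $\{1,\dots,N\}$. Given $I=i$, draw $(Z,Y)$ from the $i$th law. Independently, draw a *layer* $T\in\{1,\dots,r\}$, with all probabilities positive and $\Pr(T=r)\ge1-\varepsilon$.

**Step 2: Covariates.** The vector $X$ consists of blocks $0,1,\dots,r$. Block 0 has one coordinate
$$\sqrt{Nr}\,Z\,\mathbf 1(I=i,T=l)$$
for each pair $(i,l)$. Thus $f^*(X)=Z$ is linear with norm 1, and (2) holds with uniform noise.

Block $t\ge1$ has $N$ coordinates. It is specified by a number $L_t>0$ and a family $\Pi_t$ of disjoint sets of cells, called *groups*. Each $G\in\Pi_t$ gives a coordinate
$$L_t\,\mathbf 1(I\in G,\ T\ge t),$$
and the remaining coordinates are zero. We start from $\Pi_0=\{\{1,\dots,N\}\}$, and every group of $\Pi_t$ will lie inside a group of $\Pi_{t-1}$.

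We choose the blocks successively so that the following holds.

> $(*_t)$ The fits $f_1,\dots,f_t$ are the same for all choices of the later blocks and have zero coefficients on those blocks. They are constant on $\{I\in G,T\ge t\}$ for each $G\in\Pi_t$.

Assume $(*_{t-1})$, which is empty for $t=1$. The information available to the procedure is then fixed, and hence so are $w_t$ and $\lambda_t$.

**Step 3: Splitting the groups.** For $G\in\Pi_{t-1}$, the weight on $\{I\in G,T\ge t\}$ depends only on the label. Call its values $w(\pm1)$. If both vanish, put $G$ into $\Pi_t$. Otherwise, define $\tau$ as in Lemma 1 and put into $\Pi_t$ the nonempty sets among
$$
\{i\in G:q_i\le\tau-\zeta\},\qquad\{i\in G:q_i\ge\tau+\zeta\}. \tag{B.2}
$$
At most one cell of $G$ is lost. Thus $|\Pi_t|\le2^t$, and fewer than $2^r$ cells are lost in $r$ steps.

For $G\in\Pi_t$, the sign $\sigma$ in Lemma 1 is common to all its cells. Let $A_G=\{\sigma\}$ if both weights are positive, $A_G=\{a:\sigma a\ge1\}$ if exactly one is positive, and $A_G=\mathbb R$ if neither is. By Lemma 1, for each $i\in G$ there is $c_i>0$ such that the weighted risk $R_i$ in that cell satisfies
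$$
R_i(a,b)\ge\min R_i+c_i\operatorname{dist}(a,A_G),\qquad R_i(a,0)=\min R_i\ \text{ for }a\in A_G. \tag{B.3}
$$

**Step 4: The next fit.** Let $\mathcal E$ be the event that $T\ge t$ and $I$ belongs to a group of $\Pi_t$. Call a coefficient *hidden* if it belongs to a block after $t$, or to a block-0 coordinate whose pair $(i,l)$ lies in $\mathcal E$. Call all other coefficients *visible*.

Outside $\mathcal E$, an affine $f$ involves only visible coefficients and does not involve block $t$. For $i\in G\in\Pi_t$, on $\{I=i,T=t\}$ it has the form $a_G+b_iZ$. Here $a_G$ is the intercept plus the contribution of blocks $1,\dots,t$, and it depends only on $G$. It contains the term $L_t\beta_G$, where $\beta_G$ is the coefficient of $G$ in block $t$.

Let $O$ denote the objective (1). Define $\tilde O$ as the sum of the weighted loss outside $\mathcal E$, the penalty on the visible coefficients, and
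$$
\sum_{G\in\Pi_t}\sum_{i\in G}\big\{\Pr(I=i,T\ge t)\min R_i+\Pr(I=i,T=t)\,c_i\operatorname{dist}(a_G,A_G)\big\}.
$$
By (B.3), $O\ge\tilde O$. Equality holds if all hidden coefficients vanish and $a_G\in A_G$ for every $G$.

Let $\tilde f$ minimize $\tilde O$, with hidden coefficients zero. Then $\lambda_t\|\tilde f\|^2/2\le\tilde O(0)\le\mathrm Ew_t$. If $a_G\notin A_G$ at $\tilde f$, then $\tilde O$ is differentiable in $\beta_G$ there, and stationarity gives
$$
L_t\sum_{i\in G}\Pr(I=i,T=t)\,c_i=\lambda_t|\beta_G|\le(2\lambda_t\mathrm Ew_t)^{1/2}.
$$
Neither the sum nor the last bound depends on $L_t$. Choose $L_t$ so large that this inequality fails for every $G$. Then $O(\tilde f)=\tilde O(\tilde f)\le\min O$, so $f_t=\tilde f$. Since $\tilde O$ does not depend on the later blocks, $(*_t)$ follows.

**Step 5: The error.** By $(*_r)$, the final classifier is constant on $\{I=i,T=r\}$ for every cell that was not lost. Its conditional error there is at least $q_i$. By (B.1), its total error is at least $(1-\varepsilon)(M-2\varepsilon)\ge M-3\varepsilon$.

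Finally, reserve one more coordinate from the start, and set it equal to $\pm(B^2-\|X\|^2)^{1/2}$, with an independent fair sign and $B$ large. By symmetry, uniqueness and induction, every fit has zero coefficient on it. The run is unchanged, and the support lies on a sphere. □

## Appendix C. Proofs of Theorem 2 and Corollary 1

### C.1. One stage

Fix $\nu,\delta\in(0,1)$ and $\lambda>0$. The procedure works in stages of two fits. At the start of a stage, let $\mathcal F$ be the $\sigma$-field generated by the fitted values so far. Put
$$q=\Pr(Y=-1\mid\mathcal F),\qquad\pi=\Pr(Y=-1\mid X).$$
Let $\Omega\in\mathcal F$ be an *active set*, contained in $\{\eta<q<1-\eta\}$ and specified below. With $v(1)=q$ and $v(-1)=1-q$, define
$$
a_1=(1+\eta)q-\eta,\qquad a_{-1}=(1+\eta)(1-q)-\eta,\qquad\gamma=1/\max\{-D(q),\nu\}.
$$
Note that $a_1+a_{-1}=1-\eta$. The variable $u_\sigma=\gamma a_\sigma\mathbf 1_\Omega$ lies in $[\eta^2,1/\nu]$ on $\Omega$.

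For $\sigma=\pm1$, let $f^\sigma$ be the fit with penalty parameter $\lambda$ and weights
$$w^\sigma=u_\sigma\{v(Y)+\delta\mathbf 1(Y=\sigma)\}.$$
Put $S^\sigma=\Omega\cap\{\sigma f^\sigma\le0\}$ and $S=S^1\cup S^{-1}$. Let $\mathcal F'$ and $q'$ be the updated $\sigma$-field and conditional probability, and let $\Delta=q'-q$. We write $\mathrm E(U;\Omega)$ for $\mathrm E(U\mathbf 1_\Omega)$.

**Lemma 3.** *There is $C_0=C_0(\eta,\nu,\delta)$ such that*
$$\Pr(S)\le C_0(\lambda+\mathrm E\Delta^2), \tag{C.1}$$
$$
\mathrm E\big[\gamma\{|q-\pi|+D(q)(|f^*|-1)\};\Omega\big]\le\frac8\nu\,\mathrm E\{|f^*|(\delta+\mathbf 1_S);\Omega\}+16\sqrt{\lambda/\nu}. \tag{C.2}
$$

*Proof.* Let $\bar f$ be $f^\sigma$ clipped to $[-1,1]$, and put $g=1-\sigma\bar f\in[0,2]$. Compare the objective at $f^\sigma$ with its value at the constant $\sigma$. Since $(1-Yf^\sigma)_+\ge1-Y\bar f$, this gives
$$\mathrm E(w^\sigma\sigma Yg)\le\lambda/2.$$
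We have $\mathrm E\{v(Y)Y\mid\mathcal F'\}=-\Delta$, and $\Pr(Y=\sigma\mid\mathcal F')\ge\eta-|\Delta|$ on $\Omega$. Hence
$$
\mathrm E(w^\sigma\sigma Y\mid\mathcal F')\ge u_\sigma(\delta\eta-2|\Delta|)\ge u_\sigma\Big(\frac{\delta\eta}2-\frac{2\Delta^2}{\delta\eta}\Big).
$$
As $g\ge1$ on $S^\sigma$, we obtain
$$\frac{\delta\eta^3}{2}\Pr(S^\sigma)\le\frac\lambda2+\frac{4\,\mathrm E\Delta^2}{\delta\eta\nu},$$
which proves (C.1).

For (C.2), we use that the right derivative of the objective at $f^\sigma$ in the direction $f^*-\sigma$ is nonnegative. Comparison with $f=0$ gives $\lambda\|f^\sigma\|\le2\sqrt{\lambda/\nu}$. Since $\|f^*-\sigma\|\le2$, the penalty contributes at most $4\sqrt{\lambda/\nu}$.

Now consider the derivative of the hinge loss on $\Omega$. When $Y=\sigma$, it is at most $(1-\sigma f^*)_+\le2|f^*|$. When $Y=-\sigma$, it equals $\sigma f^*-1$ outside $S^\sigma$, and is at most $\sigma f^*-1+2|f^*|$ on $S^\sigma$. Apart from the term $2|f^*|\mathbf 1_{S^\sigma}$, both bounds can be written as
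$$\sigma Y-Yf^*+\mathbf 1(Y=\sigma)(\sigma f^*-1)_+.$$
Since $\mathrm E\{u_\sigma v(Y)Y\}=0$, it follows that
$$
\mathrm E\big[u_\sigma v(Y)\{Yf^*-\mathbf 1(Y=\sigma)(\sigma f^*-1)_+\}\big]\le\frac2\nu\,\mathrm E\{|f^*|(\delta+\mathbf 1_S);\Omega\}+4\sqrt{\lambda/\nu}.
$$

Add these two inequalities and condition on $X$. At a point of $\Omega$ with $f^*\ge1$, we have $\pi\le\eta<q$, and the integrand on the left is $\gamma$ times
$$
(1-\eta)(q-\pi)+(f^*-1)\{(1-\eta)(q-\pi)-a_1q(1-\pi)\}.
$$
The expression in braces decreases in $\pi$, because $a_1q\le1-\eta$. At $\pi=\eta$ it equals $(1-\eta)D(q)$. The case $f^*\le-1$ is symmetric. Dividing by $1-\eta>1/2$ proves (C.2). □

### C.2. The procedure

Fix an integer $J$ and $\theta>0$, and take $\lambda\le\theta/(2C_0)$. If $\Pr(S)\le\theta$ in a stage, we *discard* $S$, meaning that it is excluded from all later active sets. We stop after $J$ discarding stages and return the Bayes rule for $Y$ given all fitted values.

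In every other stage, (C.1) gives $\mathrm E\Delta^2\ge\theta/(2C_0)$. The successive values of $q$ form a martingale in $[0,1]$, so the $\mathrm E\Delta^2$ sum to at most 1. The number of stages is therefore at most
$$J+2C_0/\theta. \tag{C.3}$$
The discarded sets are disjoint and have total probability at most $J\theta$.

**Proof of Theorem 2(a).** Let $\Omega$ be the part of $\{\eta<q<1-\eta\}$ that has not been discarded. Define
$$h_\nu(q)=\frac{d(q)}{\max\{-D(q),\nu\}}\quad\text{on }[\eta,1-\eta],$$
and $h_\nu=0$ elsewhere.

The function $\pi\mapsto|q-\pi|$ is convex, and $\pi\notin(\eta,1-\eta)$. It is therefore at least the affine function that agrees with it at $\eta$ and $1-\eta$. Since $\mathrm E(\pi\mid\mathcal F)=q$, this gives
$$\mathrm E(|q-\pi|\mid\mathcal F)\ge d(q)\quad\text{on }\Omega.$$

By disjointness, some discarding stage has $\mathrm E(|f^*|;S)\le\kappa/J$. Apply (C.2) at that stage, using $\gamma D(q)\ge-1$ and $h_\nu\le1/\nu$. We obtain
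$$
\mathrm Eh_\nu(q)\le\kappa-1+\frac{8\kappa}\nu\Big(\delta+\frac1J\Big)+16\sqrt{\lambda/\nu}+\frac{J\theta}\nu.
$$
Choose $\delta$ and $J$, then $\theta$, then $\lambda$, so that the right side is at most $\kappa-1+\nu$.

The final error is at most $\mathrm EQ$ for $Q=\max\{\eta,\min(q,1-q)\}$, and $h_\nu(Q)=h_\nu(q)$. It is thus at most
$$M_\nu=\sup\{\mathrm EQ:\ \eta\le Q\le1/2,\ \mathrm Eh_\nu(Q)\le\kappa-1+\nu\}.$$
On $[\eta,1/2]$, the functions $h_\nu$ are continuous and increase to $h$ as $\nu\downarrow0$. Any weak limit of nearly optimal variables as $\nu\downarrow0$ therefore satisfies $\mathrm Eh_{\nu'}(Q)\le\kappa-1$ for every $\nu'$. By monotone convergence, it is feasible in (3). Hence $\limsup_{\nu\downarrow0}M_\nu\le M$, and a small $\nu$ suffices. □

**Proof of Theorem 2(b).** We may assume $\eta<1/3$ and $\varepsilon<1$. The smaller root of $D$ is $q^*(\eta)$. Choose $\nu$ so that $D(q)<\nu$ implies $\min(q,1-q)\le q^*(\eta)+\varepsilon/2$.

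Let $\Omega$ consist of the undiscarded points at which $D(q)\ge\nu$ has held at all stages so far. These sets are nested. Since
$$D(q)=q-\eta-a_1q=1-q-\eta-a_{-1}(1-q),$$
we have $\eta<q<1-\eta$ and $|q-\pi|\ge\nu$ on $\Omega$. Also $\gamma=1/\nu$ there. The left side of (C.2) is thus at least $V=\mathrm E(|f^*|;\Omega)$.

Take $\delta=\nu/32$, and require also $16\sqrt{\lambda/\nu}\le\varepsilon/16$. As long as $V\ge\varepsilon/4$, (C.2) gives $\mathrm E(|f^*|;S)\ge\nu V/16$. Each discarding stage then multiplies $V$ by at most $1-\nu/16$. Set
$$J=\lceil(16/\nu)\log(4\kappa/\varepsilon)\rceil,\qquad\theta=\varepsilon/(4J).$$
The final active set satisfies $\Pr(\Omega)\le V\le\varepsilon/4$.

Consider the rule that classifies a point by its conditional majority at the first stage where $D(q)<\nu$. Its error is at most $q^*(\eta)+\varepsilon/2+\varepsilon/4+J\theta=q^*(\eta)+\varepsilon$, and the returned Bayes rule is no worse. By (C.3), the number of stages is at most $J(1+8C_0/\varepsilon)$. □

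**Proof of Corollary 1.** The statements about the limit follow from Theorems 1 and 2(a). With $x=1-2q$ and $x_0=(1-3\eta)/(1+\eta)$, we have, wherever $h$ is finite,
$$
h(q)=\frac{2}{(1-2\eta)(1+\eta)}\left\{\frac{4\eta^3}{(1+\eta)(x^2-x_0)}-1\right\}.
$$
For $\eta\le1/3$, this is convex and tends to infinity as $q\uparrow q^*(\eta)$. Jensen's inequality gives $h(M)=\kappa-1$, which is (a). For $\eta>1/3$, we have $1+h(1/2)=(1-\eta)/(3\eta-1)$, which gives (b). Part (c) follows from (a) and (b). □

## Appendix D. Proof of Theorem 3

Use the cells of Step 1 in Appendix B, without layers. Let $e_i$ be the $i$th unit vector of $\mathbb R^N$, and put $X=L(e_I,Ze_I)$, with $L$ chosen below. The function $f^*(X)=Z$ has norm $\sqrt N/L$. On cell $i$, an affine function has the form $a_i+b_iZ$, and
$$
\|f\|^2=\beta_0^2+L^{-2}\sum_i\{(a_i-\beta_0)^2+b_i^2\}.
$$

Let $2c_*$ be the smallest of the constants $c$ of the $N$ laws. Almost surely, for all large $n$:

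- each cell has empirical frequency at least $1/(2N)$;
- each empirical cell law is $\zeta$-rigid, with $c\ge c_*$;
- the empirical proportions $\hat q_i$ of negative labels are more than $2\zeta$ apart.

The rest of the argument is deterministic. Choose
$$L\ge\sqrt N(K+2),\qquad L^2\ge4NC/(\zeta c_*).$$

First, every fit has $|\beta_0|\le1$. For any weights, the unpenalized loss in a cell is nonnegative and is linear on each region cut out by the lines $a+bz=\pm1$, $z\in\{\pm1,\pm K\}$. It is therefore minimized at an intersection of two of these lines, where $|b|\le1$ and $|a|\le K+1$. Thus some unpenalized minimizer has $\beta_0=0$ and norm at most $\sqrt N(K+2)/L\le1$. The penalized minimizer has no larger norm.

Given $\beta_0$, the problem separates over the cells. Suppose that the earlier fits take constant values in $[-1,1]$ on cell $i$, so that its weights depend only on the label. If both weights vanish, then $(a_i,b_i)=(\beta_0,0)$. Otherwise $\bar w\ge\lambda_t/C$ by (4). Suppose in this case that $|\tau-\hat q_i|\ge\zeta$. Since $|\beta_0|\le1$,
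$$\tfrac12(a-\beta_0)^2\ge\tfrac12(\sigma-\beta_0)^2-2(1-\sigma a)_+.$$
Moreover, $\zeta c_*\bar w/(2N)\ge2\lambda_t/L^2$. Lemma 1 therefore gives $(a_i,b_i)=(\sigma,0)$.

Now split the groups by (B.2), with $\hat q_i$ in place of $q_i$. By induction, each fit takes one value in $[-1,1]$ on each surviving group. Fewer than $2^r$ cells are lost. Any function of the fitted values is constant on each surviving cell, so its error is at least $M-2\varepsilon$ by (B.1). Rescaling $\varepsilon$ completes the proof. □

## Appendix E. Proof of Theorem 4

Assume $\varepsilon<1$, and use the procedure of Appendix C.2 with one fit per stage. Let $\Omega$ consist of the undiscarded points at which $\eta+\varepsilon/2\le q\le1-\eta-\varepsilon/2$ has always held. Let $f$ be the logistic fit with weights $v(Y)\mathbf 1_\Omega$. Put $S=\Omega\cap\{|f|\ge\varepsilon/2\}$ and $V=\mathrm E(|f^*|;\Omega)$.

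Comparison with zero gives $\lambda\|f\|\le\sqrt{2\lambda}$. Stationarity in the direction $f^*$ then gives
$$\mathrm E[v(Y)\{Y-\tanh(f/2)\}f^*;\Omega]\le3\sqrt\lambda.$$
The left side is at least $\varepsilon V/2-\varepsilon V/4-\mathrm E(|f^*|;S)$. If $3\sqrt\lambda\le\varepsilon^2/32$, we obtain $\mathrm E(|f^*|;S)\ge\varepsilon V/8$ whenever $V\ge\varepsilon/4$.

It remains to prove (C.1). Let
$$
\psi=\mathrm E\big[v(Y)\{\log(1+e^{-Yf})-\log2\}\mid\mathcal F'\big]=\Delta f/2+\bar v\log\cosh(f/2),
$$
where $\bar v=\mathrm E\{v(Y)\mid\mathcal F'\}\ge\eta$ on $\Omega$. Comparison with zero gives $\mathrm E(\psi;\Omega)\le0$. For an absolute constant $c_1>0$, we have $\log\cosh(f/2)\ge c_1\min(f^2,|f|)$. On $\Omega\cap\{|\Delta|\le\eta c_1\}$, it follows that
$$
\psi\ge\frac{\eta c_1}2\min(f^2,|f|)-\frac{\Delta^2}{8\eta c_1}\ge\frac{\eta c_1\varepsilon^2}8\mathbf 1_S-\frac{\Delta^2}{8\eta c_1}.
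$$
Since $\psi\ge-\log2$ everywhere, the last bound holds on all of $\Omega$ after enlarging the constant in front of $\Delta^2$. Thus $\Pr(S)\le C_0\mathrm E\Delta^2$ for some $C_0=C_0(\eta,\varepsilon)$.

The argument for Theorem 2(b) now applies with $J=\lceil(8/\varepsilon)\log(4\kappa/\varepsilon)\rceil$ and $\theta=\varepsilon/(4J)$. □

## Appendix F. Proof of Theorem 5

Let $U_1,\dots,U_{k-1}\in\mathbb R^{k-2}$ be the unit vertices of a regular simplex centered at the origin, and put $\delta=\eta^2/(8k)$. For each $j<k$, assign masses proportional to the following values.

| Point $(x',x'')$ | Label $j$ | Label $k$ |
|---|---|---|
| $(\delta U_j,\ 1/4)$ | $1/2-2\delta$ | $0$ |
| $(\delta U_j,\ -1/4)$ | $1/2+2\delta$ | $4\delta/\eta$ |
| $(-U_j,\ 1)$ | $\delta$ | $\delta/\eta$ |

Define the scores $s_j=\langle U_j,x'\rangle$ for $j<k$ and $s_k=4x''-2$. The largest score is unique. It is $s_j$ in the first two rows and $s_k$ in the third. The affine map $f^*=\sum_js_jW_j$ gives the same rule, because
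$$\langle f^*,W_j\rangle=\frac{ks_j-\sum_is_i}{k-1}.$$
The noise rates in the three rows are $0$, at most $8\delta/\eta$, and $\eta/(1+\eta)$. All are at most $\eta$.

Direct summation gives $\mathrm E(X\mid Y)=0$. If the earlier fits are constant, the loss in (5) depends only on $Y$ and $f(X)$. By Jensen's inequality, deleting the slope of $f$ does not increase the expected loss, and it strictly decreases the penalty unless the slope is already zero. Hence all fits are constant by induction.

Each label $j<k$ has mass $1+\delta$, while label $k$ has mass $5(k-1)\delta/\eta<1$. No label therefore has probability above $1/(k-1)$, which proves the error bound. □
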